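# Finite Derivative Tables for Second-Order Special Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested automatic differentiation needs a derivative for each primitive, a derivative for that derivative, and so on. Abadi and Plotkin's language supplies them by an infinite tower of operation symbols. We ask when finitely many primitives suffice. We answer this locally, in exact real arithmetic, for libraries built from Noetherian functions (which include the elementary ones), analytic solutions of second-order linear differential equations with rational coefficients, and derivatives of these. Near a given point, such a solution belongs to a finite library of this kind that is closed under differentiation if and only if it is a composition of Noetherian functions, the complete elliptic integral $K$, and the derivative of $K$. In particular, no such library contains sinc, or a Bessel function $J_n$ or $I_n$, near $0$. When one of these is added to Noetherian primitives, the differentiation construct cannot be eliminated from the language.

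## 1 Introduction

Automatic differentiation reduces the derivative of a program to the derivatives of its primitive operations. The chain rule performs the reduction, and a table supplies a rule for each primitive. When differentiation can be nested, the rules are themselves differentiated, so every operation in the table needs an entry of its own. For familiar primitives this process soon stops: sin calls for cos, and cos calls for sin.

In the language of Abadi and Plotkin [1] it need not stop. Each operation symbol $\mathrm{op}$ comes with a symbol $\mathrm{op}_r$ for its reverse-mode derivative, and hence with an infinite tower of symbols. A single program can reach every level, since a function may be defined recursively through its own derivative. Here we ask when the tower can be implemented with finitely many primitives.

Consider $\operatorname{sinc}x=(\sin x)/x$, the Bessel function $I_0$, and the complete elliptic integral
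$$K(x)=\int_0^{\pi/2}(1-x\sin^2\theta)^{-1/2}\,d\theta\qquad(x<1).$$
All three are analytic at $0$. Their differential equations suggest the following rules, in which, as throughout, primes denote derivatives:
$$\operatorname{sinc}''=-\operatorname{sinc}-\frac{2\operatorname{sinc}'}{x},\qquad I_0''=I_0-\frac{I_0'}{x},\qquad K''=\frac{K/4-(1-2x)K'}{x(1-x)}.$$
Each rule is undefined at $0$. There are two obvious repairs.

- One can branch on $x=0$ and return a constant there. Higher derivatives then come out wrong, and [1] excludes such tests by requiring predicates to be continuous.
- One can make the second derivative a new primitive. The difficulty then returns one level up. (JAX implements sinc with an unbounded family of rules, indexed by the order of differentiation.)

For $K$ there is a third repair. Put $t=(1-\sqrt{1-x})/(1+\sqrt{1-x})$. Landen's identity says that $K(x)=(1+t)K(t^2)$. Differentiate it twice, and use the differential equation to remove $t^2K''(t^2)$. The result is
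$$K''(x)=\frac{(1+t)^5}{16(1-t)^3}\Big((5-t)\,K(t^2)-2(1+t)(1-6t+t^2)\,K'(t^2)\Big),\tag{1}$$
which is defined for every $x<1$. So $K$, $K'$, square root and arithmetic have a finite table.

This example shows what a negative result must exclude. A rule may call primitives at other arguments, nest those calls to any depth, and exploit any identity among them. We show that, among solutions of second-order linear equations with rational coefficients, the example is essentially unique. We allow any finite number of such solutions and their derivatives as auxiliary primitives, together with Noetherian functions, that is, solutions of nonsingular polynomial differential systems. For these libraries we obtain:

1. a necessary and sufficient condition for a solution to have a finite table near a given point (Theorem 6.2);
2. the impossibility of a finite table for sinc, $(e^x-1)/x$, $\log(1+x)/x$, $J_n$ and $I_n$ near $0$, and the fact that ${}_2F_1(s,1-s;1;x)$, for $0<s\le\frac12$, has one near $0$ exactly when $s\in\{\frac12,\frac13,\frac14,\frac16\}$;
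3. natural sets of primitives over which no code transformation can eliminate the differentiation construct of [1], although tracing evaluates it correctly.

### Additional context

Semantic accounts of automatic differentiation generally take the derivatives of primitives as given. This is so in the categorical treatment of the Abadi–Plotkin language [9], which justifies code transformations for conditionals and loops, and in Vákár's treatment of recursion [20]. The language $\lambda_S$ [19] represents primitives by towers of derivatives. Charpentier and Dal Cappello [6] use second-order equations to compute higher derivatives of special functions. We know of no earlier work that decides whether a finite table exists at a singular point.

Noetherian functions go back to Khovanskii and Tougeron. Binyamini [4] enlarges their class so as to cover periods at singular points. His systems involve $x\,d/dx$, so they do not give rules for $d/dx$ at $0$.

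Our main argument perturbs the values in a trace and follows the perturbations to the output. It uses differential forms in the manner of Ax [2] and of Blázquez-Sanz, Casale, Freitag and Nagloo [5]. Lemma 3.2 and Lemma 4.4 adapt the argument of [5], which has an antecedent in Kolchin [12], and Lemma 4.3 uses Ax's method for commutative groups.

We also need to recognize equations with a Landen-type identity. Mochizuki [14], using work of Margulis, characterized arithmetic curves by their étale correspondences; see also [13]. Our correspondences may be ramified, and our monodromy groups are not known to be discrete. We therefore prove the case we need, with the harmonic-map methods used by Corlette and Simpson [8].

### Outline

Section 2 defines libraries, and Section 3 collects the differential algebra. Section 4 extracts Landen-type identities from a finite table, and Section 5 analyzes them. Section 6 gives the classification and its consequences. Section 7 discusses what remains open.

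## 2 Libraries

Programs of [1] are built from real constants, addition, operations, tuples, local definitions, conditionals, recursive function definitions, and the differentiation construct $\mathtt{rd}$. Operations denote smooth partial functions with open domain. Predicates denote continuous partial maps to the booleans, and we allow any such predicates.

A *library* $L$ is a finite set of real-valued analytic functions on open subsets of the spaces $\mathbb R^n$, including addition and multiplication. It is *closed* if each first partial derivative of each member is computed, throughout its domain, by an $\mathtt{rd}$-free program with operations in $L$.

An *expression* over $L$ is a composition of members of $L$, variables and real constants. A function is *expressible at a point* if it agrees near that point with an expression defined there. In the closed libraries that we construct, the rules are expressions, so the chain rule yields the whole tower.

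**Lemma 2.1 (Tracing).** *A real-valued function denoted by an $\mathtt{rd}$-free program over $L$ is expressible over $L$ at each point of its domain. If $L$ is closed, the same holds for all derivatives of members of $L$.*

*Proof.* By the completeness and correctness theorems for symbolic evaluation [1, §6], at each point of the domain the program has a trace with the same denotation on a neighborhood. Only the rule for $\mathtt{rd}$ introduces new operation symbols into a trace. Unfolding local definitions and tuples gives an expression. The second claim follows by induction, using the chain rule. ∎

A function is *Noetherian at a point* if, near that point, it is a component of a finite tuple $H(z)$ of real analytic functions with
$$\partial H/\partial z_j=P_j(z,H)$$
for real polynomial maps $P_j$. It is *Noetherian* if this holds throughout its domain. Examples are arithmetic, exp, log, sin, square root and erf, on their usual open domains.

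A *special function* is a real analytic function $f$ on an open interval such that $f'/f$ is not algebraic and $f$ satisfies an equation
$$y''=a_1y'+a_0y,\qquad a_0,a_1\in\mathbb R(x).\tag{2}$$
The equation is then unique. For $x_0$ in the interval, the pair $(f,x_0)$ is a *singularity* if some solution of (2) is not analytic at $x_0$. Each special function has finitely many singularities. The next lemma shows that an analytic solution of (2) can fail to be Noetherian only at a singularity in this sense.

**Lemma 2.2.**

1. *An analytic function $f$ of one variable is Noetherian if $f$ or $f'/f$ is algebraic.*
2. *If (2) has two independent formal power series solutions at $x_0$, then they converge, and all derivatives of real solutions are Noetherian at $x_0$.*

*Proof.* We work at $0$. After subtracting a long enough Taylor polynomial and dividing by a power of $x$, an algebraic series $y$ satisfies $P(x,y)=0$ with $P_y(0,y(0))\neq0$. Then $(y,1/P_y)$ is a tuple of the required kind. If $f'/f$ is algebraic, then $f=x^kh$ with $h'/h$ algebraic and analytic, and we adjoin $h$ and $f$ to a tuple for $h'/h$.

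For the second part, choose solutions $y_1,y_2$ with orders of vanishing $i<j$. The matrix $\Psi$ with rows $(y_1^{(i)},y_2^{(i)})$ and $(y_1^{(j)},y_2^{(j)})$ is invertible over $\mathbb C[[x]]$. By (2), the entries of $\Psi'\Psi^{-1}$ and of $(y_1^{(n)},y_2^{(n)})\Psi^{-1}$ are real rational functions. They are also power series. Thus $(y^{(i)},y^{(j)})$ satisfies a linear system regular at $0$, and every $y^{(n)}$ is a combination of its components with regular rational coefficients. ∎

A *second-order library* is a library in which each member is either Noetherian or of the form $f^{(j)}$, with $j\ge0$ and $f$ taken from a given finite list of special functions. Its *singularities* are those of the listed functions.

## 3 Mathematical preliminaries

### 3.1 Formal solutions

We follow [15] for differential Galois theory. Let $\mathcal R$ be the ring of finite sums of formal terms
$$e^{Q}x^s(\log x)^l\,a(x),\qquad Q\in x^{-1}\mathbb C[x^{-1}],\quad s\in\mathbb C,\quad l\in\mathbb N,\quad a\in\mathbb C[[x]].$$
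It is a domain containing the Puiseux series. The derivation $D=d/dx$ is surjective on it, and its fraction field has constants $\mathbb C$ [15, Ch. 3].

Write $\operatorname{ord}h$ for the least real part of an exponent of $x$ occurring in $h$. Let $g$ be a power series of order $m\ge1$. Once a logarithm of its leading coefficient is chosen, substitution of $g$ is an injective endomorphism of $\mathcal R$. It obeys the chain rule, and $\operatorname{ord}h(g)\ge m\operatorname{ord}h$.

Let $(f,x_0)$ be a singularity, translated so that $x_0=0$. Let $w\in\mathcal R$ be a nonzero solution of $w'=a_1w$. Then $\tilde f=f\int w/f^2$ is a second solution of (2), and
$$\Phi=\begin{pmatrix}f&\tilde f\\ f'&\tilde f'\end{pmatrix},\qquad A=\begin{pmatrix}0&1\\ a_0&a_1\end{pmatrix}$$
satisfy $\Phi'=A\Phi$ and $\det\Phi=w$. By Lemma 2.2, $\tilde f\notin\mathbb C[[x]]$. It follows that
$$\operatorname{ord}\tilde f^{(n)}\to-\infty\quad\text{as }n\to\infty.\tag{3}$$
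Indeed, if $\tilde f$ has a part with $Q\neq0$, each differentiation lowers the order of that part. Otherwise $\tilde f$ has a term $x^sP(\log x)$ that is not a monomial with exponent in $\mathbb N$. Its derivative $x^{s-1}(sP+P')(\log x)$ is another such term.

We write $X^\circ$ for the trace-free part of a matrix $X$. Let $\mathfrak g\subseteq\mathfrak{sl}_2(\mathbb C)$ consist of the trace-free parts of the Lie algebra of the Galois group of (2) over $\mathbb C(x)$, in the basis $f,\tilde f$. Since $f'/f$ is transcendental, $\mathfrak g$ does not preserve the line spanned by $f$. In particular, $\dim\mathfrak g$ is $1$, $2$ or $3$.

### 3.2 Defect forms

Let $\mathcal F$ be a $D$-stable subfield of $\operatorname{Frac}\mathcal R$, finitely generated over $\mathbb C(x)$. A *form* is an $\mathcal F$-linear map from the $\mathbb C$-derivations of $\mathcal F$ to $\mathcal F$. For example, $du(\delta)=\delta u$. Identities between forms are unaffected by enlarging the field, which we do as needed. A form $\theta$ is *horizontal* if
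$$\theta(D)=0\quad\text{and}\quad D(\theta(\delta))=\theta([D,\delta])\ \text{ for all }\delta.$$

**Lemma 3.1 (Constant values).** *If $\theta_1,\dots,\theta_N$ are horizontal, the image of $(\theta_1,\dots,\theta_N)$ in $\mathcal F^N$ is spanned by its vectors in $\mathbb C^N$.*

*Proof.* The image is stable under $D$. The derivative of a vector in its reduced echelon basis lies in the image and vanishes at every pivot, so it is zero. ∎

A *call* of a singularity $(f,x_1)$ is a nonconstant real convergent series $g$ with $g(0)=x_1$. Its *order* is that of $g-x_1$. The *defect* of a formal function $\varphi$ at this call is the form
$$[\varphi]=d(\varphi(g))-\varphi'(g)\,dg.$$
It measures the failure of a derivation to obey the chain rule for $\varphi$. The map $\varphi\mapsto[\varphi]$ is a derivation that kills algebraic functions.

Put $Y=\Phi(g)$, and define a matrix $\omega$ of forms by
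$$dY=A(g)Y\,dg+Y\omega.\tag{4}$$
Let $(\alpha,\beta)$ be the first column of $\omega$. Each $f^{(j)}$ is a rational combination of $f$ and $f'$, so
$$[f^{(j)}]=f^{(j)}(g)\,\alpha+\tilde f^{(j)}(g)\,\beta,\qquad \beta=(f^2/w)(g)\,[f'/f].\tag{5}$$
As $f'/f$ is transcendental, $\beta\neq0$.

**Lemma 3.2 (The Lie algebra of a family of calls).** *Given finitely many calls, the entries of their matrices $\omega_i$ are horizontal. The constant values of $(\omega_i^\circ)_i$ form a Lie algebra $\mathfrak h$, which spans all the values. Its $i$-th projection $\pi_i$ has image $\mathfrak g_i$.*

*Proof.* Clearly $\omega(D)=0$. Exterior differentiation of (4) gives $d\omega=-\omega\wedge\omega$, that is,
$$\omega([\delta,\delta'])=\delta\,\omega(\delta')-\delta'\omega(\delta)+[\omega(\delta),\omega(\delta')].$$
This proves horizontality and closure under brackets. Lemma 3.1 proves spanning.

The field $\mathbb C(g,Y)$ is a Picard–Vessiot field of (2) over $\mathbb C(g)$. Its derivations are spanned by $d/dg$, on which $\omega$ vanishes, and those with $\delta g=0$ and $\delta Y=YX$ for $X$ in the Galois Lie algebra. On the latter, $\omega(\delta)=X$. This identifies the projections. ∎

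We may thus regard each $\beta_i$ as a linear function on $\mathfrak h$. A constant linear relation among the entries of the $\omega_i^\circ$ holds for the forms if and only if it holds on $\mathfrak h$.

## 4 Perturbing a trace

By (3) and (5), a perturbation of $f$ in the direction of $\tilde f$ becomes more singular with each differentiation. An expression for a high derivative must reproduce this effect. It can do so only by calling some primitive at an argument that approaches a singularity to high order.

**Proposition 4.1 (Defect relation).** *Let $L$ be a second-order library. Let $(f,0)$ be a singularity such that all sufficiently high derivatives of $f$ are expressible over $L$ at $0$, and let $\beta_0$ belong to its call $g_0=x$. For every $M\ge1$ there are calls $g_1,\dots,g_N$ of singularities of $L$, each of order greater than $M$, and constants $c_i$ such that*
$$\beta_0=\sum_{i=1}^Nc_i\beta_i.\tag{6}$$

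*Proof.* Choose $\ell\ge0$ such that $\operatorname{ord}\tilde h^{(j)}\ge-\ell$ at every singularity $(h,x_1)$ of $L$, whenever $h^{(j)}\in L$. By (3), there is an $n$ such that $f^{(n)}$ is expressible and
$$\operatorname{ord}\tilde f^{(n)}<-M\ell.$$
Fix an expression for $f^{(n)}$, and regard its subexpressions as power series. Apart from $x$ and constants, each is of one of two kinds:

- $h^{(j)}(g)$, where $g$ is a call of a singularity of $L$;
- a component of $H(G)$, where $G$ is a tuple of smaller subexpressions and $\partial H/\partial z_j=P_j(z,H)$ near $G(0)$.

For a subexpression of the second kind, consider the vector of forms
$$\varepsilon=d(H(G))-\sum_jP_j(G,H(G))\,dG_j.$$
Let $J_j$ be the Jacobian of $P_j$ with respect to $H$, evaluated at $(G,H(G))$. Equality of the mixed partial derivatives of $H$ gives $d\varepsilon=-\sum_jJ_j\,\varepsilon\wedge dG_j$. Since $\varepsilon(D)=0$, we obtain
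$$D\varepsilon(\delta)-\varepsilon([D,\delta])=J\varepsilon(\delta),\qquad J=\sum_jJ_j\,DG_j.$$
The entries of $J$ are power series, so $D\Psi=J\Psi$ has a solution invertible over $\mathbb C[[x]]$. The entries of $\Psi^{-1}\varepsilon$ are horizontal.

Let $\mathcal F$ be generated by $x$ and the entries of all the $H(G)$, $\Psi$ and $Y$, including the matrix $Y$ of $g_0$. Induction on subexpressions shows that it is $D$-stable. Let $g_1,\dots,g_N$ be the calls in the expression of order greater than $M$.

Suppose that no relation (6) holds. By Lemma 3.1, there is a derivation $\delta$ on which all the $\omega$ and all the $\Psi^{-1}\varepsilon$ take constant values, with
$$\beta_0(\delta)\neq0,\qquad\beta_1(\delta)=\dots=\beta_N(\delta)=0.$$
Subtracting a multiple of $D$, we may assume that $\delta x=0$.

We claim that every subexpression $v$ satisfies $\delta v\in\mathcal R$ and $\operatorname{ord}\delta v\ge-M\ell$. The chain-rule contribution to $\delta v$ is a combination of the perturbations of its arguments, with power series coefficients. By induction, it therefore suffices to bound the defect.

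For the second kind of subexpression, $\varepsilon(\delta)$ is $\Psi$ times a constant vector, so it consists of power series. For a call of order greater than $M$, the defect is a power series by (5). For a call of order at most $M$, it has order at least $-M\ell$, again by (5). This proves the claim.

The whole expression equals $f^{(n)}$. But (5), applied to $g_0$, gives
$$\delta f^{(n)}=\alpha_0(\delta)f^{(n)}+\beta_0(\delta)\tilde f^{(n)},$$
which has order less than $-M\ell$. This is a contradiction. ∎

If $L$ has no singularities, the sum in (6) is empty. So a special function is never Noetherian at a singularity. In particular, $K$ is not Noetherian at $0$.

For the rest of this section, $L$ is a second-order library satisfying the following condition, which Lemma 2.1 guarantees when $L$ is closed.

> $(*)$ At each singularity $(f,x_0)$ of $L$, all sufficiently high derivatives of $f$ are expressible over $L$.

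In each of the next three proofs we translate $x_0$ to $0$, take a relation (6), and form the Lie algebra $\mathfrak h$ of the calls $g_0,\dots,g_N$.

**Lemma 4.2.** *No singularity of $L$ has $\dim\mathfrak g=2$.*

*Proof.* For such a singularity, the Galois group preserves a unique line of solutions, spanned by $y$, say. The function $v=w/y^2$ is transcendental, and $\nu=v'/v$ is rational. Let $\chi(X)$ be the eigenvalue of $\operatorname{ad}X$ on the line $[\mathfrak g,\mathfrak g]$. From (4),
$$[v]/v(g)=-\chi(\omega^\circ).\tag{7}$$
Also, $\beta$ is nonzero on $[\mathfrak g,\mathfrak g]$, since $f$ is not a multiple of $y$.

Suppose that $\dim\mathfrak g_0=2$. Take $X\in\mathfrak h$ with $\chi_0(X)\ne0$. The generalized eigenspace of $\operatorname{ad}X$ for $\chi_0(X)$ projects onto $[\mathfrak g_0,\mathfrak g_0]$. By (6), it has a nonzero projection to some $\mathfrak g_i$ with $i\geq1$. As there are finitely many indices, for one of them
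$$\det\big(\chi_0(X)-\operatorname{ad}_{\mathfrak g_i}\pi_iX\big)=0\qquad\text{for all }X\in\mathfrak h.$$
This is impossible if $\dim\mathfrak g_i=1$. It is also impossible if $\dim\mathfrak g_i=3$, since the determinant on $\mathfrak{sl}_2$ is not the square of a linear function. So $\dim\mathfrak g_i=2$ and $\chi_i=\chi_0$. By (7),
$$\nu_0(x)\,dx-\nu_i(g_i)\,dg_i=du/u,\qquad u=v_0(x)/v_i(g_i).\tag{8}$$

The library gives only finitely many functions $\nu$. Choose a basis $\theta_0,\dots,\theta_k$, with $\theta_0$ rational, of the additive group generated by $1$ and all their residues. Write each $\nu\,dx$ as
$$dR+\sum_j\theta_j\,dR_j/R_j$$
with $R,R_j$ rational functions. Since $v$ is transcendental, at least one of the differentials $dR,\ dR_1/R_1,\dots,dR_k/R_k$ is nonzero.

We use the following lemma of Ax [2]; see also [16]. If $du_*+\sum_j\theta_j\,du_j/u_j=0$, with constants $\theta_j$ linearly independent over $\mathbb Q$, then $u_*$ and all the $u_j$ are constant. Applied to (8), it gives $\xi_0=g_i^*\xi_i$ for two nonzero differentials from our finite list.

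This equation determines the order $m$ of $g_i$. If $\xi_i$ has a simple pole at $g_i(0)$, then $\operatorname{res}\xi_0=m\operatorname{res}\xi_i$. Otherwise $\operatorname{ord}\xi_0+1=m(\operatorname{ord}\xi_i+1)$. So $m$ is bounded in terms of $L$, and taking $M$ large gives a contradiction. ∎

**Lemma 4.3.** *No singularity of $L$ has $\dim\mathfrak g=1$.*

*Proof.* We first describe $\beta$ for such a singularity. There are two cases.

- If $\mathfrak g$ is diagonalizable, then $f=y_1+y_2$, where $y_1,y_2$ are independent solutions with algebraic logarithmic derivatives. Put $\varphi=y_1/y_2$, so that $\varphi'/\varphi$ is algebraic.
- If $\mathfrak g$ consists of nilpotent matrices, there is a solution $y$ with $y'/y$ algebraic such that $\varphi=f/y$ has nonzero algebraic derivative.

In the two cases, respectively,
$$\varphi=-\frac{f'/f-y_2'/y_2}{f'/f-y_1'/y_1},\qquad\varphi=\frac{\varphi'}{f'/f-y'/y}.$$
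So $\varphi$ is a Puiseux series. Applying the defect derivation to these formulas and using (5) shows that $\beta$ is a nonzero constant multiple of $[\varphi]/\varphi(g)$ or of $[\varphi]$, respectively.

Divide $\varphi$ by its leading term in the first case, and remove its terms of nonpositive order in the second. This leaves the forms just mentioned unchanged. Now $\varphi$ is a formal curve through the identity of $\mathbb G_m$ or $\mathbb G_a$. It pulls the invariant differential back to a rational differential $\eta$ on an algebraic curve, regular at the point of expansion.

Every rational differential on a curve is the pullback of an invariant differential on a generalized Jacobian $J$, by a map regular away from its poles [18, Ch. V]. Apply this to $\eta$, sending the point of expansion to the identity. We obtain a commutative algebraic group $E=J\times\mathbb G_m$ or $J\times\mathbb G_a$, a Puiseux curve $\gamma$ through its identity, and an invariant differential $\varpi$ on $E$. For every call $g$, the form $\beta$ is the pullback of $\varpi$ by the $\mathcal F$-valued point $\gamma(g)$. Fix these data for each such singularity, and let $e$ be a common denominator for all their exponents.

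Suppose now that $\dim\mathfrak g_0=1$. By Lemma 4.2, each $\mathfrak g_i$ has dimension $1$ or $3$. In a Levi decomposition of $\mathfrak h$, the functions $\beta_i$ of the first sort vanish on the semisimple part, and those of the second sort vanish on the radical. So (6) remains true after deleting the terms of dimension $3$.

Let $V$ be the Zariski closure over $\mathbb C$ of the point
$$\gamma=(\gamma_0(x),\gamma_1(g_1),\dots,\gamma_N(g_N))\in E_0\times\dots\times E_N.$$
It is irreducible and contains the identity. By (6), the invariant differential $\varpi_0-\sum_ic_i\varpi_i$ restricts to zero on $V$. The algebraic subgroup $S$ generated by $V$ is the image of some $V^k$ under a signed sum. Invariant differentials are additive under sums, so this differential also restricts to zero on $S$.

The coefficients of the formal logarithm $\log\gamma$ lie in $\operatorname{Lie}S$. Those with exponent at most $M/e$ come from $\gamma_0$ alone, so they lie in $\operatorname{Lie}(S\cap E_0)$. Take $M$ so large that these initial coefficients span all the coefficients of $\log\gamma_0$. This choice depends only on $L$. Then $\gamma_0$ lies in $S\cap E_0$, on which $\varpi_0$ restricts to zero. Hence $\beta_0=0$, a contradiction. ∎

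The remaining case leads to identities like Landen's. A *transformation* from $(f,x_0)$ to $(f_1,x_1)$ consists of a nonconstant real algebraic function $g$, analytic at $x_0$ with $g(x_0)=x_1$, and a matrix $T$ of algebraic Puiseux series with $\det T=1$, such that
$$T'=g'A_1^\circ(g)\,T-TA^\circ.\tag{9}$$
Thus $T$ carries solutions of the trace-free system of $f$ to solutions of that of $f_1$, composed with $g$. The *order* of the transformation is that of $g-x_1$. Transformations compose, and their orders multiply.

**Lemma 4.4.** *Every singularity of $L$ has a transformation of order at least $2$ to a singularity of $L$.*

*Proof.* Take $M=1$. By the last two lemmas, every $\mathfrak g_i$ is $\mathfrak{sl}_2$. A Levi factor of $\mathfrak h$ has a simple ideal $\mathfrak s$ that maps isomorphically onto $\mathfrak g_0$. By (6), $\mathfrak s$ also maps nontrivially to some $\mathfrak g_i$ with $i\ge1$. Both $\pi_0$ and $\pi_i$ kill the radical and the other simple ideals. Automorphisms of $\mathfrak{sl}_2$ are inner, so $\omega_i^\circ=c\,\omega_0^\circ c^{-1}$ for a constant matrix $c$.

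Put $g=g_i$, and let $T$ be $Y_icY_0^{-1}$ divided by a square root of its determinant. From (4),
$$dT=A_i^\circ(g)\,T\,dg-TA_0^\circ\,dx.$$
Every derivation that kills $x$ and $g$ kills $T$. So $T$ is algebraic over $\mathbb C(x,g)$.

If $x$ and $g$ were algebraically independent, we would have $\partial T/\partial x=-TA_0^\circ$. Specializing $g$ to a generic complex number would make $T^{-1}$ an algebraic fundamental matrix for $A_0^\circ$, contrary to $\mathfrak g_0\neq0$. So $g$ and $T$ are algebraic over $\mathbb C(x)$. Evaluating the displayed identity at $D$ gives (9). ∎

## 5 Self-transformations

We use two standard tools.

**Fact 1 (Katz [11, Theorem 13.0]).** Let $Y'=BY$ be a system with rational coefficients, defined over a finitely generated subring $R\subset\mathbb C$. Define $B_p$ by $Y^{(p)}=B_pY$. Suppose that $B_p$ is nilpotent modulo every maximal ideal of $R$, where $p$ is the residue characteristic. Then the system has only regular singularities, and its local monodromy is quasi-unipotent.

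**Fact 2 (Harmonic maps [7, 10, 17]).** Let $U$ be a hyperbolic Riemann surface of finite area. Let $\mathcal N$ be hyperbolic $3$-space, acted on by $\mathrm{PGL}_2(\mathbb C)$, or the Bruhat–Tits tree of $\mathrm{PGL}_2$ over a finite extension of $\mathbb Q_p$. Let $\rho$ be a Zariski-dense representation of $\pi_1U$ in the corresponding group.

1. If there is a $\rho$-equivariant Lipschitz map $\tilde U\to\mathcal N$ of finite energy, there is an equivariant, locally Lipschitz, harmonic map of finite energy.
2. The Hopf differential of a harmonic map, that is, the $(2,0)$ part of the pulled-back metric, is holomorphic. The distance between two harmonic maps is subharmonic.
3. Harmonic maps into hyperbolic space are real analytic. Two such maps at a constant positive distance take their values in a single geodesic.

We also use an elementary observation. Let $g$ be a series of order $m\geq2$, over a field in which $m\ne0$ and $m^k\neq1$. For a Laurent series $a$,
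$$a=(xg'/g)^k\,a(g)\quad\Longrightarrow\quad a=0.\tag{10}$$
Otherwise, comparing orders gives $\operatorname{ord}a=0$, and comparing constant terms gives $m^k=1$.

**Proposition 5.1 (Self-transformations).** *Let $(f,0)$ be a singularity with $\mathfrak g=\mathfrak{sl}_2$. If it has a transformation $(g,T)$ to itself of order $m\ge2$, then it has a transformation to $(K,0)$.*

*Proof.* Put $B=A^\circ$.

*Step 1: regular singularities.* Let $e$ be a common denominator for the exponents in $T$. By Eisenstein's theorem, $B$, $g$ and $T$ are defined over a finitely generated ring $R$. Enlarge $R$ so that $e$, $m(m^2-1)$ and the leading coefficient of $g$ are units.

Modulo a maximal ideal of residue characteristic $p$, the $p$-th derivatives of $g$ and $T$ vanish. The Leibniz and Faà di Bruno formulas therefore give
$$TB_pT^{-1}=(g')^pB_p(g).$$
Apply (10) to $a=x^{2p}\det B_p$, with $k=2p$. It gives $\det B_p=0$. Also $\operatorname{tr}B_p=0$ in characteristic $p$, because $\operatorname{tr}B=0$. So Fact 1 applies.

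Let $U$ be the projective line with $0$, $1$, $\infty$ and the poles of $B$ removed. Let $\rho:\pi_1U\to\mathrm{PGL}_2(\mathbb C)$ be the monodromy, with image $\Gamma$. Every local monodromy is parabolic or of finite order. By Schlesinger's theorem [15, Ch. 5], $\Gamma$ is Zariski dense.

*Step 2: equivariant maps.* Let $Z$ be a smooth curve with function field $\mathbb C(x,g,T)$. After removing finitely many points, $T$ is holomorphic on $Z$, and $x$ and $g$ define local biholomorphisms $p_1,p_2:Z\to U$ of finite degree.

Böttcher's theorem gives a coordinate $q$ at $0$ with $q(g(x))=q(x)^m$. It is unique up to an $(m-1)$-th root of unity, so $q^{m-1}$ is a real series. Write $q=e^{2\pi i\tau}$. A half-plane $\Pi$ of points with large $\operatorname{Im}\tau$ lies in $\tilde U$ and also maps to $\tilde Z$. Lift $p_1,p_2$ so that on $\Pi$ they are $\tau$ and $m\tau$. By (9), there is $c\in\mathrm{PGL}_2(\mathbb C)$ with
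$$\rho\circ p_{2*}=c\,(\rho\circ p_{1*})\,c^{-1}.\tag{11}$$
If $\gamma$ is the monodromy of $\tau\mapsto\tau+1$, then $\gamma^{me}=c\gamma^ec^{-1}$.

Suppose that $\rho$ and $c$ act on one of the spaces $\mathcal N$ of Fact 2. There is an equivariant Lipschitz map of finite energy. Near a puncture, take a constant map if the local monodromy fixes a point, as it always does in a tree. Otherwise take an isometric cusp map. Then extend over the compact part of $U$. Fact 2 gives a harmonic map $u$ of finite energy.

By (11), the distance between $u\circ p_2$ and $c\,u\circ p_1$ is a function on $Z$. It is subharmonic and has finite Dirichlet integral. Testing its Laplacian against cutoff functions whose Dirichlet integrals tend to zero shows that it is harmonic. It then extends over the punctures, and so is constant.

In hyperbolic space the constant is zero. Otherwise a subgroup of finite index in $\Gamma$ would preserve a geodesic.

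In a tree, at almost every point each map either lies locally in an open edge or has zero differential. If the constant is positive, the differential of the distance is almost everywhere a signed sum of the two differentials. So these agree up to sign.

In both cases the Hopf differential of $u$ is invariant under $g$. It is integrable, hence meromorphic at $0$. Write it as $a\,(dx/x)^2$. By (10) with $k=2$, it vanishes. Thus $u$ is weakly conformal, and in a tree $u$ is constant.

*Step 3: hyperbolic space.* Here $u(m\tau)=c\,u(\tau)$ on $\Pi$. Consequently
$$u(\tau+km^{-n})=c^{-n}\gamma^kc^n\,u(\tau)\qquad(k\in\mathbb Z,\ n\in\mathbb N).\tag{12}$$
All of this applies equally to $(\sigma\rho,\sigma c)$, for any field automorphism $\sigma$ of $\mathbb C$.

Suppose first that $\gamma$ has finite order. By (12), $u$ is invariant under a dense set of real translations. Being conformal and analytic, it is constant. So every $\sigma\Gamma$ is relatively compact. All conjugates of the traces of the monodromy in $\mathrm{SL}_2$ are therefore bounded, so these traces are algebraic. As $\Gamma$ is finitely generated and irreducible, it is conjugate into $\mathrm{PGL}_2(\Bbbk)$ for a number field $\Bbbk$.

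Suppose instead that $\gamma$ is parabolic. After conjugation, $\gamma(z)=z+1$ and $c(z)=mz$. Use the model $\mathbb C\times\mathbb R_{>0}$ of hyperbolic space. By (12) and continuity,
$$u(s+iy)=(s+\zeta(y),\eta(y)),\qquad\zeta(my)=m\zeta(y),\quad\eta(my)=m\eta(y).$$
The horizontal part of the harmonic map equation says that $\zeta'/\eta^2$ is constant. The scaling relations force that constant, and then $\zeta$, to be zero. Conformality now gives $|\eta'|=1$, so $\eta(y)=y$.

Hence $u$ is the analytic continuation of $\tau$, a holomorphic map from $\tilde U$ to the upper half-plane. This description does not depend on $\rho$. Moreover $u$ determines $\rho$, since an orientation-preserving isometry is determined by its restriction to an open subset of a plane. The normalization of $\gamma$ and $c$ is fixed by every $\sigma$, so $\sigma\rho=\rho$. Thus $\Gamma\subseteq\mathrm{PGL}_2(\Bbbk)$, now with $\Bbbk=\mathbb Q$.

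*Step 4: trees.* In both cases, (11) determines $c$ uniquely, so $c$ is also defined over $\Bbbk$. Step 2 shows that $\Gamma$ fixes a point in the tree of each finite place of $\Bbbk$, and so is bounded there. Being finitely generated, $\Gamma$ is integral at almost all places. It therefore has a subgroup of finite index that is integral at every finite place.

If $\gamma$ has finite order, this subgroup is discrete and relatively compact in the product of the archimedean groups. It is then finite, contrary to Zariski density. So $\gamma$ is parabolic, and a subgroup of finite index in $\Gamma$ lies in $\mathrm{PSL}_2(\mathbb Z)$.

*Step 5: the transformation.* Let $\lambda(\tau)=16e^{\pi i\tau}-128e^{2\pi i\tau}+\cdots$ be the modular lambda function, and put
$$r=\lambda(2(m-1)\tau).$$
Near $0$ this is a series in $q^{m-1}$, and hence a real convergent series in $x$ with $r(0)=0$. By Step 4, it is single-valued on a finite cover of $U$. It omits $0$ and $1$, so Picard's theorem makes it meromorphic at the punctures. Thus $r$ is algebraic.

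The equation of $K$, pulled back by $r$, has two solutions with ratio $\tau$. On that cover its projective monodromy is therefore $\rho$. For suitable fundamental matrices $\Phi_K^\circ$ and $\Phi^\circ$ of the two trace-free systems, both of determinant $1$, the matrix $\Phi_K^\circ(r)(\Phi^\circ)^{-1}$ is single-valued up to sign. By Step 1 it has moderate growth at every puncture, so it is algebraic. Together with $r$, it is the required transformation. ∎

## 6 Classification

We now combine the last two sections. Say that $f$ is *elliptic at $x_0$* if, near $x_0$,
$$f=h\cdot\big(a\,K(r)+b\,K'(r)\big),\tag{13}$$
where all the functions are real and:

- $r$ is nonconstant, algebraic and analytic, with $r(x_0)=0$;
- $a$ and $b$ are algebraic and meromorphic;
- $h$ is analytic, $h(x_0)\ne0$, and $h'/h$ is rational.

### 6.1 The main theorems

**Theorem 6.1 (Necessity).** *Let $L$ be a second-order library that is closed or, more generally, satisfies $(*)$. Then every singularity $(f,x_0)$ of $L$ has $\mathfrak g=\mathfrak{sl}_2$ and a transformation to $(K,0)$, and $f$ is elliptic at $x_0$.*

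*Proof.* Lemmas 4.2 and 4.3 give $\mathfrak g=\mathfrak{sl}_2$. Starting from $(f,x_0)$, follow the transformations given by Lemma 4.4. There are finitely many singularities, so one of them recurs. It has a self-transformation of order at least $2$. Proposition 5.1 and composition give a transformation $(r,T)$ from $(f,x_0)$ to $(K,0)$.

Take $x_0=0$. The equation of $K$ has a rational Wronskian, so
$$f=\sqrt w\,\big(a\,y(r)+b\,y'(r)\big)$$
for a solution $y$ of that equation and algebraic Puiseux series $a,b$. Write $\sqrt w=e^Qx^sh$, with $h$ as in (13), absorbing a constant into $a,b$. Since $f$ is a nonzero power series, $Q=0$ and $s$ is rational. Absorb $x^s$ into $a,b$ as well.

The solution $y$ is a combination of $K$ and $\tilde K=K\log x+(\text{a power series})$. Since $K'/K$ is transcendental, $aK(r)+bK'(r)\neq0$. The absence of logarithms in $f$ therefore forces $y$ to be a multiple of $K$.

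The same transcendence makes the coefficients in (13) unique. They are thus fixed by all automorphisms of the Puiseux series over $\mathbb R((x))$, so they are real and meromorphic. ∎

**Theorem 6.2 (Classification).** *Let $f$ be a real analytic solution of (2) near $x_0$. The following are equivalent.*

1. *Some closed second-order library contains the restriction of $f$ to a neighborhood of $x_0$.*
2. *Either $(f,x_0)$ is not a singularity of a special function, or $f$ is elliptic at $x_0$.*
3. *At $x_0$, $f$ is expressible over $K$, $K'$ and finitely many Noetherian functions.*

*Proof.* For (1)⇒(2), if the restriction of $f$ is special, add it to the library's list of special functions and apply Theorem 6.1.

For (2)⇒(3), Lemma 2.2 handles the first alternative. Suppose (13) holds. Write $y^{(k)}=P_ky+Q_ky'$ for solutions $y$ of the equation of $K$, with $P_k,Q_k$ rational. The identity
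$$K\tilde K^{(k)}-K^{(k)}\tilde K=Q_k\,(K\tilde K'-K'\tilde K)$$
shows that, for $k\ge2$, $Q_k$ has a pole of order $k-1$ at $0$. So $b_*=b/Q_k(r)$ is analytic at $x_0$ for large $k$. Putting $a_*=a-b_*P_k(r)$, we have
$$f=h\cdot\big(a_*K(r)+b_*K^{(k)}(r)\big).$$
Since $K(0)\ne0$, this shows that $a_*$ is analytic too. By Lemma 2.2, the functions $h,r,a_*,b_*$ are Noetherian. By equation (1), $K^{(k)}$ is expressible over $K$, $K'$, square root and arithmetic.

For (3)⇒(1), take $K$, $K'$, square root and arithmetic. Add the Noetherian tuples needed for the expression, on small neighborhoods of the points where they are used. Equation (1) and the defining systems of the tuples show that this library is closed. By the chain rule, it remains closed when we add a sufficiently small restriction of $f$. ∎

### 6.2 Consequences

**Corollary 6.3.** *No closed second-order library contains, on a neighborhood of $0$, any of*
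$$\operatorname{sinc}x,\qquad\frac{e^x-1}{x},\qquad\frac{\log(1+x)}{x},\qquad J_n(x),\qquad I_n(x)\qquad(n\in\mathbb N).$$

*Proof.* Each is special, and its only singularity is at $0$. The first three have the second solutions $(\cos x)/x$, $1/x$ and $1/x$. All their solutions are elementary, so $\mathfrak g$ is solvable. The trace-free Bessel systems are irregular at infinity, whereas a transformation to $(K,0)$ forces moderate growth everywhere. In each case, the conclusion of Theorem 6.1 fails. ∎

**Corollary 6.4.** *For $0<s\le\frac12$, the function $F_s={}_2F_1(s,1-s;1;x)$ belongs, near $0$, to a closed second-order library if and only if $s\in\{\frac12,\frac13,\frac14,\frac16\}$.*

*Proof.* The monodromy is irreducible and is generated by nontrivial unipotent matrices $\gamma_0,\gamma_1$ with $\operatorname{tr}\gamma_0\gamma_1=2\cos2\pi s$. So $F_s$ is special and $(F_s,0)$ is a singularity.

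A transformation to $(K,0)$ makes a subgroup of finite index in the monodromy group conjugate into $\mathrm{SL}_2(\mathbb Z)$. The identity
$$\operatorname{tr}\gamma_0^k\gamma_1^k-2=k^2(\operatorname{tr}\gamma_0\gamma_1-2)$$
then shows that $2\cos2\pi s$ is rational. It is an algebraic integer, because a power of $\gamma_0\gamma_1$ has integer trace. This leaves the four stated values.

These values are the signatures of Ramanujan's theories of elliptic functions [3]. For each there is a real local coordinate $q=e^{2\pi i\tau}$ such that $x$ and $F_s^4/E_4(\tau)$ are algebraic over $\mathbb C(j(\tau))$, where $E_4$ is the Eisenstein series and $j$ the modular invariant. The functions $r=\lambda(2\tau)$ and $K(r)^4/E_4(\tau)$ are also algebraic over that field. So $r$ and $F_s/K(r)$ are real algebraic power series in $x$, and $F_s$ is elliptic at $0$. ∎

Finally, we return to the language of [1], with its full tower of symbols.

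**Corollary 6.5 (Differentiation cannot be eliminated).** *Let $f$ be one of the functions in Corollary 6.3. Let the operations be $f$ and any Noetherian functions, together with all their iterated reverse-mode derivatives. Then a program computes $f^{(n)}(x)$ from $n\in\mathbb N$ and $x$, but no $\mathtt{rd}$-free program does so, even for $x$ near $0$.*

*Proof.* With the gradient abbreviation and the partial comparison of [1], and writing a pair pattern for the argument, define
$$\mathtt{letrec}\ d(\langle n,x\rangle)=\mathtt{if}\ n\mathbin{\dot<}\tfrac12\ \mathtt{then}\ f(x)\ \mathtt{else}\ \mathtt{grad}_x\big(y.\ d(\langle n+(-1),y\rangle)\big).$$
By induction, $d(\langle n,x\rangle)$ denotes $f^{(n)}(x)$.

An $\mathtt{rd}$-free program mentions finitely many symbols. Their components are polynomials in their arguments, Noetherian functions, and $f,\dots,f^{(k)}$ for some $k$. These functions give a second-order library whose only singularity is $(f,0)$. If the program computed $f^{(n)}$ near $0$ for each $n$, Lemma 2.1 would give $(*)$. Theorem 6.1 would then apply, and we have seen that its conclusion fails for $f$. ∎

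## 7 Discussion

Some restriction on auxiliary primitives is necessary. The function $(n,x)\mapsto f^{(n)}(x)$, with $n$ rounded to the nearest natural number, is analytic on a disconnected open set and has a trivial derivative table. Implementing it amounts to implementing the whole tower. Our results show that, for sinc and the Bessel functions above, no choice of Noetherian and second-order helpers replaces such an indexed primitive. They concern exact values, and do not preclude good approximations up to a fixed order.

The necessary condition in Theorem 6.1 holds at every singularity of a library, whereas the sufficiency in Theorem 6.2 is local. Rule (1) covers the whole domain of $K$. We have not determined when the local tables for a general solution can be combined into a global one.

It would also be interesting to treat equations of higher order. The argument of Proposition 4.1 makes little use of the order, but the Lie algebras that arise are more varied. One should also expect more positive cases, since an antiderivative of an expression in one variable can always be added to a closed library.
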